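\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Benign and Harmful Overfitting for Transformers in Vision: One Induction for Both Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Huang, Zhang, Suzuki and Nie showed that a two-layer softmax Transformer, with query, key and value matrices trained jointly by gradient descent, overfits benignly when $N\cdot\SNR^2$ is large and harmfully when it is small. Here $N$ is the sample size and $\SNR$ is the signal-to-noise ratio. Their argument follows all inner products of queries and keys through three stages, separately in each regime. We prove both theorems in a few pages, using only textbook concentration inequalities as outside input. A single matrix identity shows that each attention logit is almost the sum of its own gradient increments, as long as these increments have logarithmic total variation. One induction, common to the two regimes, establishes this bound on the variation. The same bound then forces the attention to concentrate and keeps the unattended tokens from being learned. The proof also removes the factor $\epsilon^{-2}$ from the required head dimension, where $\epsilon$ is the target training loss, and identifies the harmful test loss as $\log 2+o(1)$.
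\end{abstract}

\section{Introduction}

Vision Transformers \citep{vaswani,dosovitskiy} usually have enough parameters to fit their training data exactly. Such a fit is called \emph{benign} when the model still predicts well on new data \citep{bartlett}, and \emph{harmful} otherwise. \citet{jiang} determined which of the two occurs for a self-attention layer followed by a fixed linear layer, on inputs made of one signal token and several noise tokens. Gradient descent makes the training loss small in both of their regimes, while the test loss is governed by $N\cdot\SNR^2$. All three attention matrices are trained from a random initialization, and the query and key matrices are not merged.

This generality makes the known proof long. It controls the query--key, query--query and key--key inner products one type at a time, using seventeen induction propositions linked by sixteen claims. Much of the harmful case is left to an analogy with the benign case.

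We give a proof organized around one quantity, the total variation of the gradient increments of a logit. Our contributions are the following.
\begin{itemize}
\item We replace the estimates on the separate inner products by one deterministic lemma about the joint Gram matrix of queries and keys. The lemma uses no property of the softmax or of the loss.
\item We analyze both regimes in one induction. No growth rate of the attention has to be computed: an upper bound on the variation of the logits gives all the control that is needed.
\item We recover both theorems of \citet{jiang}, with explicit thresholds and stopping times and a weaker assumption on the head dimension.
\end{itemize}

\section{Related Work}

\paragraph{Benign Overfitting in Attention Models}
The closest work is \citet{jiang}, whose theorems we reprove. We use none of their lemmas, but we keep several of their ideas. These are the short initial period in which the attention is almost uniform, the signs of the softmax gradient once one value dominates, the exponentiation of recursions with logarithmic growth, and the use of the signal query at test time. Our expansion of the value vector is the signal--noise decomposition of \citet{cao}. Later papers extend the staged analysis to flipped labels \citep{zhang25} and to adversarial training \citep{zhang26}. Benign overfitting has also been proved for attention models with a single query, after two gradient steps by \citet{magen} and with a fixed linear head by \citet{sakamoto}.

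\paragraph{Optimization of Factorized Attention}
Gradient flow on a product of matrices acts on the product as a preconditioned gradient flow \citep{arora}. \citet{vashisht} apply this view to queries and keys and relate faster query--key learning to sharper attention. In a wide model the preconditioner hardly changes, as in lazy training \citep{chizat}. Lemma~\ref{lem:lin} is an entrywise, discrete-time form of this principle, and it stacks the two factors as is customary in matrix sensing \citep{tu}. \citet{varre} prove that gradient flow preserves the order of the values and drives a softmax with free logits to a one-hot vector. Our inequality \eqref{eq:balance} resembles the balancedness identities of \citet{du}.

\section{Problem Setup}

The data, the model and the algorithm are those of \citet{jiang}.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $|Y|$ for the entrywise absolute value of a matrix $Y$. Asymptotic notation refers to $d\to\infty$, and $d$ is always assumed large enough. Implied constants depend only on the bounds for $M$ and $\|w_O\|$ in Condition~\ref{cond}. In particular, all estimates are uniform over iterations, samples and tokens.

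\begin{definition}[Data Generation Model]
Fix orthogonal vectors $\mu_+,\mu_-\in\R^d$ of common length $\|\mu\|$, and let $\Pi$ be the projection onto the orthogonal complement of their span. A sample $(X,y)\sim D$ has a uniform label $y\in\{\pm1\}$ and input $X=(x_1,\dots,x_M)^\top=(\mu_y,\xi_2,\dots,\xi_M)^\top$. The \emph{strong} noise token is $\xi_2\sim\mathcal N(0,\tilde\sigma_p^2\Pi)$, and the \emph{weak} noise tokens are $\xi_3,\dots,\xi_M\sim\mathcal N(0,\sigma_p^2\Pi)$. The label and the noise tokens are independent. We set $\SNR=\|\mu\|/(\sigma_p\sqrt d)$.
\end{definition}

\textbf{Two-layer Transformer.} The parameters $\theta$ are $W_Q,W_K\in\R^{d\times d_h}$ and $W_V\in\R^{d\times d_v}$. With a fixed vector $w_O\in\R^{d_v}$, the output is
\[
f(X,\theta)=\frac1M\sum_{l=1}^M\operatorname{softmax}\big(x_l^\top W_QW_K^\top X^\top\big)XW_Vw_O .
\]
Let $\ell(z)=\log(1+e^{-z})$. Given $N$ independent samples $(X_n,y_n)$ from $D$, the training and test losses are
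\[
L_S(\theta)=\frac1N\sum_{n=1}^N\ell\big(y_nf(X_n,\theta)\big),\qquad
L_D(\theta)=\mathbb E_{(X,y)\sim D}\,\ell\big(yf(X,\theta)\big).
\]

\textbf{Training algorithm.} The initial entries are independent, with law $\mathcal N(0,\sigma_h^2)$ in $W_Q$ and $W_K$ and law $\mathcal N(0,\sigma_V^2)$ in $W_V$. The iteration is $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla L_S(\theta^{(t)})$. We omit the superscript $(t)$ when the time is clear.

\section{Main Results}

\begin{condition}\label{cond}
Let $0<\delta\le 1/d$ and $\epsilon>0$. Put $\Lambda=\log(6N^2M^2/\delta)$ and $R=\max\{\|\mu\|^2,\sigma_p^2d\}$. Assume:
(1) $d_h\ge\Lambda^{10}\max\{\SNR^4,\SNR^{-4}\}N^2$.
(2) $d\ge\epsilon^{-2}N^2d_h$.
(3) $N\ge\log^2d$.
(4) $2\le M=O(1)$.
(5) $\|w_O\|=\Theta(1)$.
(6) $0<\eta\le R^{-1}d_h^{-1/2}$.
(7) $\sigma_V\le\|w_O\|^{-1}R^{-1/2}d_h^{-1/4}$.
(8) $\Lambda^{-2}\le\sigma_h^2R\sqrt{d_h}\le\Lambda^{-3/2}$.
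(9) $\epsilon=o(1)$.
(10) $\tilde\sigma_p=5\sqrt M\,\sigma_p$.
\end{condition}

This is Condition 4.1 of \citet{jiang} with its unspecified logarithmic factors written out and two items relaxed. Their item (1) carries a further factor $\epsilon^{-2}$, and their item (9) is $\epsilon\le O(1/\mathrm{polylog}(d))$. They ask for $\delta$ to be sufficiently small, and $\delta\le1/d$ is the choice that matches the probability in the theorems.

\begin{theorem}[\textbf{Benign Overfitting}]\label{thm:benign}
Assume Condition~\ref{cond} and $N\cdot\SNR^2\ge300M^3$. Let $T=\lceil12M\eta^{-1}\epsilon^{-1}\|\mu\|^{-2}\|w_O\|^{-2}\rceil$. With probability at least $1-d^{-1}$,
\begin{enumerate}
\item $L_S(\theta^{(T)})\le\epsilon$;
\item $L_D(\theta^{(T)})=o(1)$.
\end{enumerate}
\end{theorem}

For a weak signal the training data are still fitted, but the test loss is asymptotically that of the zero predictor.

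\begin{theorem}[\textbf{Harmful Overfitting}]\label{thm:harmful}
Assume Condition~\ref{cond} and $N\cdot\SNR^2\le4$. Let $T=\lceil\frac6{25}N\eta^{-1}\epsilon^{-1}\sigma_p^{-2}d^{-1}\|w_O\|^{-2}\rceil$. With probability at least $1-d^{-1}$,
\begin{enumerate}
\item $L_S(\theta^{(T)})\le\epsilon$;
\item $L_D(\theta^{(T)})=\log2+o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with other results.}
Theorems 4.1 and 4.2 of \citet{jiang} assume $N\cdot\SNR^2=\Omega(1)$ and $N^{-1}\SNR^{-2}=\Omega(1)$, with implicit constants. The proofs of their Lemmas D.5 and E.3 use these hypotheses in the forms $N\cdot\SNR^2>1500M^3$ and $N\cdot\SNR^2\le4$, and our theorems cover both ranges. The stopping times have the same order as theirs, and the probability is the same. Their conclusion in the harmful case is $L_D=\Theta(1)$.

\section{Proof Sketch}\label{sec:sketch}

This section introduces the notation and states the four lemmas behind the theorems. The appendix proves them in full. Each lemma assumes the hypotheses of either theorem and is a deterministic statement on the event of Lemma~\ref{lem:conc}, which concerns only the data and the initialization.

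\subsection{Logits as Sums of Increments}

The first difficulty is that the logits are quadratic in the parameters, so every logit is affected by the gradient with respect to all the others.

\begin{definition}[Tokens, logits and values]\label{def:tokens}
Let $\cT_n\subset\R^d$ be the set of tokens of $X_n$, and let $\cT=\bigcup_n\cT_n$. A token $b\in\cT$ lies in $N_b$ samples, all with the same label $y_b$. Put $v=W_Vw_O$. For $a,b\in\cT$, the \emph{logit} is $s_{ab}=a^\top W_QW_K^\top b$ and the \emph{value} is $u_b=y_b\langle b,v\rangle$. For $a,b\in\cT_n$ put
\[
\varphi^n_{ab}=\frac{e^{s_{ab}}}{\sum_{b'\in\cT_n}e^{s_{ab'}}},\qquad
\bar u^n_a=\sum_{b\in\cT_n}\varphi^n_{ab}u_b,\qquad
z_n=y_nf(X_n,\theta)=\frac1M\sum_{a\in\cT_n}\bar u^n_a,
\]
\[
g_n=-\ell'(z_n)=\frac1{1+e^{z_n}},\qquad
c^n_{ab}=g_n\varphi^n_{ab}(u_b-\bar u^n_a).
\]
Set $\varphi^n_{ab}=c^n_{ab}=0$ if $a$ or $b$ is not in $\cT_n$. With $\lambda=\sigma_h^2d_h$, the \emph{increment} of $s_{ab}$ is
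\[
\Delta_{ab}=w_{ab}\sum_nc^n_{ab},\qquad\text{where}\quad w_{ab}=\frac{2\eta\lambda\|a\|^2\|b\|^2}{NM}.
\]
\end{definition}

If the tokens were orthogonal, and all queries and keys were orthogonal with their expected initial lengths, then $\Delta_{ab}$ would be the first-order change of $s_{ab}$ in one step. The actual change need not even have the sign of $\Delta_{ab}$. We therefore compare only the sums over time.

\begin{lemma}[Linearization]\label{lem:lin}
Suppose that $\sum_{\tau<t}|\Delta^{(\tau)}_{ab}|\le\Lambda$ for all $a,b\in\cT$. Then, for all $a,b\in\cT$,
\[
s^{(t)}_{ab}=\sum_{\tau<t}\Delta^{(\tau)}_{ab}+O(1/\Lambda)
\qquad\text{and}\qquad
\|W_Q^{(t)\top}a\|^2\le2\lambda\|a\|^2 .
\]
\end{lemma}

\subsection{One Induction for Both Regimes}

The second difficulty is the feedback between values and attention. Put $\omega=\|w_O\|^2$. We define the \emph{rate} $r_b$ and the \emph{coefficient} $h_b$ of a token by
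\begin{equation}\label{eq:h}
r_b=\frac{\eta\omega\|b\|^2N_b}{N},\qquad h_b^{(0)}=0,\qquad
h_b^{(t+1)}=h_b^{(t)}+\frac{r_b}{N_bM}\sum_{n,a}g_n\varphi^n_{ab}.
\end{equation}
The sum has $N_bM$ nonzero terms, so $h_b$ grows by $r_b$ times an average of the numbers $g_n\varphi^n_{ab}\in[0,1]$. We will see that $h_b$ is close to $u_b$. The two regimes differ in which token of a sample has the largest rate.

\begin{definition}[Leaders and followers]
In the setting of Theorem~\ref{thm:benign}, the \emph{leaders} are $\mu_+$ and $\mu_-$, and $\gamma=\eta\omega\|\mu\|^2/2$. In the setting of Theorem~\ref{thm:harmful}, the leaders are the strong noise tokens, and $\gamma=\eta\omega\tilde\sigma_p^2d/N$. All other tokens are \emph{followers}. Each sample has one leader, written $*$ when the sample is clear. Let $\chi_b=1$ for leaders and $\chi_b=-1$ for followers. Finally, put
\[
\beta=\Lambda^{2/3}d_h^{-1/4},\qquad t_1=\lceil25M^2\beta/\gamma\rceil,\qquad
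A^{(t)}_{ab}=\sum_{t_1\le\tau<t}|\Delta^{(\tau)}_{ab}| .
\]
\end{definition}

In both theorems $T=\lceil6M/(\gamma\epsilon)\rceil$. The next lemma describes the whole trajectory.

\begin{lemma}[Invariant]\label{lem:inv}
For $0\le t\le T$ and all $a,b\in\cT$:
\begin{enumerate}
\item[(a)] $\sum_{\tau<t}|\Delta^{(\tau)}_{ab}|\le\Lambda$;
\item[(b)] $|s^{(t)}_{ab}-\chi_bA^{(t)}_{ab}|\le0.01$;
\item[(c)] $h_b^{(t)}\ge\log\big(1+\frac{\gamma t}{3M}\big)$ if $b$ is a leader;
\item[(d)] $h_b^{(t)}\le\min\{\gamma t,\Lambda^{-1/2}\}/(10M^2)$ if $b$ is a follower.
\end{enumerate}
\end{lemma}

Parts (b)--(d) put the value of every follower below the average $\bar u^n_a$ from time $t_1$ on. The increments then have fixed signs, and the softmax makes them exponentially small in their own sum. This gives (a), and Lemma~\ref{lem:lin} gives (b). For (d), the square of a follower's coefficient can grow only by a small multiple of the variation of its logits, which (a) bounds.

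\paragraph{Convergence.}
A follower that kept a noticeable share of the attention would produce more variation than (a) allows. Together with (c), this yields the training loss.

\begin{lemma}[Training loss]\label{lem:train}
At time $T$, every follower $b$ has $\varphi^n_{ab}=O(\Lambda^{-2})$ for all $n$ and $a$. Moreover, $L_S(\theta^{(T)})\le\epsilon$.
\end{lemma}

\paragraph{Generalization.}
New noise tokens are almost orthogonal to $v$, so only the signal contributes to the output.

\begin{lemma}[Population loss]\label{lem:test}
For a new sample $(X,y)$, let $\alpha\in[0,1]$ be the attention given to its signal token at time $T$, averaged over its $M$ queries. Then $L_D(\theta^{(T)})=\mathbb E\,\ell\big(\alpha h^{(T)}_{\mu_y}\big)+o(1)$.
\end{lemma}

If the signals are followers, then $h_{\mu_y}=o(1)$ and the test loss tends to $\log2$. If they are leaders, then $h_{\mu_y}\to\infty$, and it suffices to show that $\alpha$ is bounded below with probability $1-o(1)$.

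\section{Conclusion}

Both overfitting theorems of \citet{jiang} follow from a logarithmic bound on the total variation of the logit increments. This bound justifies linearizing the query--key product, keeps the values of the followers small, and forces the attention onto the leaders. As in the original work, the harmful case uses one noise token that is stronger than the rest, and a constant-factor range of $N\cdot\SNR^2$ remains untreated. Lemma~\ref{lem:lin} makes no assumption on signs, so it may also be useful with flipped labels or adversarial perturbations.

\begin{thebibliography}{99}
\bibitem[Arora et al.(2018)]{arora} S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem[Bartlett et al.(2020)]{bartlett} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117(48), 2020.
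\bibitem[Cao et al.(2022)]{cao} Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. \emph{NeurIPS}, 2022.
\bibitem[Chizat et al.(2019)]{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Dosovitskiy et al.(2021)]{dosovitskiy} A. Dosovitskiy et al. An image is worth 16x16 words: Transformers for image recognition at scale. \emph{ICLR}, 2021.
\bibitem[Du et al.(2018)]{du} S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Jiang et al.(2024)]{jiang} J. Jiang, W. Huang, M. Zhang, T. Suzuki and L. Nie. Unveil benign overfitting for Transformer in vision: Training dynamics, convergence, and generalization. \emph{NeurIPS}, 2024. arXiv:2409.19345.
\bibitem[Magen et al.(2024)]{magen} R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu and G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.
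\bibitem[Sakamoto and Sato(2025)]{sakamoto} K. Sakamoto and I. Sato. Benign overfitting in token selection of attention mechanism. \emph{ICML}, 2025. arXiv:2409.17625.
\bibitem[Tu et al.(2016)]{tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016.
\bibitem[Varre et al.(2026)]{varre} A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
\bibitem[Vashisht and Ramaswamy(2026)]{vashisht} R. Vashisht and H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.
\bibitem[Vaswani et al.(2017)]{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
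\bibitem[Zhang et al.(2025)]{zhang25} Y. Zhang et al. Understanding generalization in Transformers: Error bounds and training dynamics under benign and harmful overfitting. arXiv:2502.12508, 2025.
\bibitem[Zhang et al.(2026)]{zhang26} J. Zhang, M. Ding, S. Fu, J. Zhang and D. Wang. Benign overfitting in adversarial training for Vision Transformers. arXiv:2604.19724, 2026.
\end{thebibliography}

\appendix
\begin{center}\Large\bfseries Appendix\end{center}

\section{Basic Calculation}

Differentiating the softmax gives $\partial\bar u^n_a/\partial s_{ab}=\varphi^n_{ab}(u_b-\bar u^n_a)$. Hence
\[
C_{ab}:=-\eta\frac{\partial L_S}{\partial s_{ab}}=\frac{\eta}{NM}\sum_nc^n_{ab}=\frac{\Delta_{ab}}{2\lambda\|a\|^2\|b\|^2}.
\]
By the chain rule,
\begin{equation}\label{eq:QK}
W_Q^{(t+1)}=W_Q^{(t)}+\sum_{a,b}C_{ab}\,ab^\top W_K^{(t)},\qquad
W_K^{(t+1)}=W_K^{(t)}+\sum_{a,b}C_{ab}\,ba^\top W_Q^{(t)}.
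\end{equation}
Since $\nabla_{W_V}L_S=(\nabla_vL_S)w_O^\top$, one step adds $\frac{\eta\omega}{NM}\sum_{n,a,b}g_n\varphi^n_{ab}\,y_bb$ to $v$. Comparing with \eqref{eq:h}, we obtain
\begin{equation}\label{eq:v}
v^{(t)}=v^{(0)}+\sum_{b\in\cT}h_b^{(t)}\frac{y_bb}{\|b\|^2}.
\end{equation}

\section{Concentration Inequalities}

\begin{lemma}\label{lem:conc}
With probability at least $1-d^{-1}$, the following hold.
\begin{enumerate}
\item[(i)] $N_{\mu_\pm}=(\frac12+o(1))N$. Strong and weak noise tokens have squared lengths $(1+o(1))\tilde\sigma_p^2d$ and $(1+o(1))\sigma_p^2d$, respectively. Distinct noise tokens $a,b$ satisfy $\langle a,b\rangle=O(\sigma_p^2\sqrt{d\Lambda})$.
\item[(ii)] For $a\in\cT$, the vectors $W_Q^{(0)\top}a$ and $W_K^{(0)\top}a$ have squared length $\lambda\|a\|^2+O(1/\Lambda)$. Any two different ones among these $2|\cT|$ vectors have inner product $O(1/\Lambda)$.
\item[(iii)] $\langle a,v^{(0)}\rangle=O(\Lambda^{1/2}d_h^{-1/4})$ for $a\in\cT$, $\ \sigma_p\|v^{(0)}\|=O(d_h^{-1/4})$, and $\|W_K^{(0)}\|=O(\sigma_h\sqrt d)$.
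\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts \citep[Lemma 2.7.7, Theorems 2.8.1 and 4.4.5]{vershynin}. The first is Bernstein's inequality: if $(G_i,G_i')_{i\le k}$ are i.i.d.\ centered Gaussian pairs with unit variances and $1\le x\le k$, then $\sum_iG_iG_i'$ is within $O(\sqrt{kx})$ of its mean with probability at least $1-2e^{-x}$. We always take $x=2\Lambda$. The second is that a standard Gaussian $d\times d_h$ matrix with $d_h\le d$ has norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$.

Hoeffding's inequality gives $|N_{\mu_+}-N/2|\le\sqrt{N\log d}=o(N)$ with probability at least $1-2d^{-2}$. The rest of (i) is Bernstein's inequality with $k=d-2$.

Now condition on data satisfying (i). With $k=d_h$, each quantity in (ii) is within $O(\sigma_h^2R\sqrt{d_h\Lambda})=O(1/\Lambda)$ of its mean. The mean is $0$ or $\lambda\langle a,b\rangle$, and for $a\ne b$ the latter is $O(\lambda R\sqrt{\Lambda/d})=O(1/\Lambda)$.

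The entries of $v^{(0)}$ are i.i.d.\ centered Gaussians of variance at most $R^{-1}d_h^{-1/2}$. So (iii) follows from the Gaussian tail bound at level $2e^{-2\Lambda}$, Bernstein's inequality with $k=d$, and the second fact. The total failure probability is $O(d^{-2}+N^2e^{-2\Lambda})=O(d^{-2})$.
\end{proof}

From now on we work on this event. We record its consequences for the scales of the problem.

\emph{Tokens.} Items (1) and (8) of Condition~\ref{cond} give $\lambda\min\{\|\mu\|^2,\sigma_p^2d\}\ge N\Lambda^3$ and $\lambda R\le\sqrt{d_h}\Lambda^{-3/2}$. As $|\cT|\le NM$,
\begin{equation}\label{eq:rho}
\tfrac12N\Lambda^3\le\lambda\|a\|^2=O(\sqrt{d_h}\Lambda^{-3/2}),\qquad
\rho:=\sum_{a\in\cT}\frac1{\lambda\|a\|^2}=O(\Lambda^{-3}).
\end{equation}
Each signal is orthogonal to all other tokens, so (i) and item (2) give
\begin{equation}\label{eq:nu}
\nu:=\max_{a\in\cT}\sum_{b\ne a}\frac{|\langle a,b\rangle|}{\|b\|^2}=O\big(N\sqrt{\Lambda/d}\big)=O\big(\epsilon\sqrt{\Lambda/d_h}\big).
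\end{equation}

\emph{Rates.} Leaders have $r_b=(1+o(1))\gamma$. For a follower, $r_b/\gamma$ is at most $(50+o(1))M/(N\cdot\SNR^2)$ in the benign regime and at most $(1+o(1))\max\{1,N\cdot\SNR^2/2\}/(25M)$ in the harmful regime. Thus followers satisfy
\begin{equation}\label{eq:rates}
r_b\le\frac{0.18\gamma}{M^2}\quad\text{(benign)},\qquad r_b\le\frac{\gamma}{12M}\quad\text{(harmful)}.
\end{equation}
Items (6) and (1) give $\gamma=O(d_h^{-1/2})$ and $\gamma\le\beta\le1/\Lambda$. By the definitions and \eqref{eq:rho},
\begin{equation}\label{eq:w}
w_{ab}=\frac{2\lambda\|a\|^2}{\omega}\cdot\frac{r_b}{N_bM},\qquad
N_bw_{ab}=O(\gamma\sqrt{d_h}\Lambda^{-3/2})=o(1),\qquad
w_{a*}=\Omega(\gamma\Lambda^3).
\end{equation}

\emph{Values.} All rates are at most $2\gamma$, so $h_b^{(t)}\le2\gamma t=O(1/\epsilon)$ for $t\le T$. By \eqref{eq:v}, (iii) and \eqref{eq:nu}, we have $|u_b-h_b|=O(\Lambda^{1/2}d_h^{-1/4}+\nu/\epsilon)=o(\beta)$. Therefore, whatever the attention does,
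\begin{equation}\label{eq:uh}
0\le h_b^{(t)}\le2\gamma t,\qquad|u_b^{(t)}-h_b^{(t)}|\le\beta\qquad(0\le t\le T).
\end{equation}

\section{Training Dynamics in Both Regimes}

\subsection{Proof of Lemma \ref{lem:lin}}

Let $U$ be the matrix whose rows are the tokens in $\cT$, and put
\[
Z=\begin{pmatrix}UW_Q\\UW_K\end{pmatrix},\qquad
K=\begin{pmatrix}UU^\top&0\\0&UU^\top\end{pmatrix},\qquad
F=\frac12\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix}.
\]
Let $J$ be the diagonal part of $K$, and set $H=KJ^{-1}F$ and $B=H(\lambda J)^{-1}$. Multiplying \eqref{eq:QK} by $U$ gives $Z^{(\tau+1)}=(I+B^{(\tau)})Z^{(\tau)}$. The symmetric matrix $E=ZZ^\top-\lambda J$ satisfies $BZZ^\top=H+BE$, and hence
\begin{equation}\label{eq:gram}
E^{(t')}=E^{(0)}+\sum_{\tau<t'}(H+H^\top)+\sum_{\tau<t'}\Big[BE+(BE)^\top+B(H+BE)^\top\Big],
\end{equation}
where the summands are evaluated at time $\tau$.

The rows of $|KJ^{-1}-I|$ have sums at most $\nu\le1$. So the hypothesis gives, entry by entry,
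\[
\sum_{\tau<t}|H-F|\le\nu\Lambda/2,\qquad\sum_{\tau<t}|H|\le\Lambda .
\]
It follows that the rows of $\sum_{\tau<t}|B|$ have sums at most $\zeta:=2\rho\Lambda=O(\Lambda^{-2})$.

Let $m$ be the largest entry of $|E^{(0)}|,\dots,|E^{(t)}|$. For $\tau<t$, the entries of $|H+BE|$ are at most $\Lambda+m$. So for every $t'\le t$, the entries of the last sum in \eqref{eq:gram} are at most $\zeta(3m+\Lambda)$ in absolute value. The entries of $E^{(0)}$ are $O(1/\Lambda)$ by Lemma~\ref{lem:conc}(ii). Thus $m\le1+2\Lambda+\zeta(3m+\Lambda)$, which forces $m\le3\Lambda$.

The last sum in \eqref{eq:gram} is therefore $O(1/\Lambda)$ in each entry, and $\nu\Lambda=O(1/\Lambda)$ as well. We conclude that $E^{(t)}=2\sum_{\tau<t}F+O(1/\Lambda)$ entrywise. The upper right block of this equation is the first claim. The second follows from $\|W_Q^{(t)\top}a\|^2\le\lambda\|a\|^2+m$ and \eqref{eq:rho}. \qed

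\subsection{Proof of Lemma \ref{lem:inv}}

We first derive what (b)--(d) imply at any time $\tau\le T$ at which they hold. Fix $n$, a token $a\in\cT_n$ and a follower $b\in\cT_n$. By (b), the ratio $\varphi^n_{ab}/\varphi^n_{a*}$ is within a factor $e^{0.02}$ of $e^{-A_{a*}-A_{ab}}\le1$. Hence
\begin{equation}\label{eq:attn}
\varphi^n_{a*}\ge\frac{0.98}{M},\qquad\varphi^n_{ab}=\Theta\big(e^{-A_{a*}-A_{ab}}\big).
\end{equation}
Suppose also that $\tau\ge t_1$, so that $x=\min\{\gamma\tau,1\}$ is at least $25M^2\beta$. By (c), $h_*\ge x/(3M+1)\ge2x/(7M)$. Then \eqref{eq:uh}, \eqref{eq:attn} and (d) give
\begin{equation}\label{eq:gap}
\bar u^n_a-u_b\ \ge\ \varphi^n_{a*}h_*-h_b-2\beta\ \ge\ (0.28-0.1-0.08)\frac{x}{M^2}\ =\ \frac{x}{10M^2}\ \ge\ h_b .
\end{equation}
So $c^n_{ab}\le0$ for followers. Since $\sum_bc^n_{ab}=0$, we obtain, for $\tau\ge t_1$,
\begin{equation}\label{eq:sign}
c^n_{a*}=\sum_{b\ne*}|c^n_{ab}|,\qquad
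\chi_b\Delta_{ab}=|\Delta_{ab}|=w_{ab}\sum_n|c^n_{ab}|\quad\text{for all }a,b\in\cT .
\end{equation}

Now let $0\le t\le T$ and assume (a)--(d) at all times $\tau<t$. We prove them at time $t$. The induction hypothesis contains only explicit constants, so the implied constants below do not depend on $t$.

\paragraph{Proof of (a).}
Before time $t_1$, all values are $O(\beta)$ by \eqref{eq:uh}, and so are all $c^n_{ab}$. Since $\gamma t_1=O(\beta)$, \eqref{eq:w} gives
\begin{equation}\label{eq:warm}
\sum_{\tau<t_1}|\Delta^{(\tau)}_{ab}|=O\big(\beta^2\sqrt{d_h}\Lambda^{-3/2}\big)=O(\Lambda^{-1/6}).
\end{equation}
Let $t_1\le\tau<t$. The $M$ numbers $\bar u^n_a+\beta$ are nonnegative and have mean $z_n+\beta$. For a follower $b$, this gives
\[
0\le g_n(\bar u^n_a-u_b)\le g_n(\bar u^n_a+\beta)\le M\,\frac{z_n+\beta}{1+e^{z_n}}\le M ,
\]
so $|c^n_{ab}|\le M\varphi^n_{ab}$. By \eqref{eq:attn} and \eqref{eq:sign}, we get $|c^n_{ab}|=O(e^{-A_{ab}})$ for followers and leaders alike. By \eqref{eq:w},
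\[
|\Delta_{ab}|\le\min\big\{1,\ \tfrac12\gamma\sqrt{d_h}\,e^{-A_{ab}}\big\}.
\]
As $e^x\le1+2x$ on $[0,1]$, each step increases $e^{A_{ab}}$ by at most $\gamma\sqrt{d_h}$. Thus $\exp(A^{(t)}_{ab})=O(\sqrt{d_h}/\epsilon)\le\sqrt d$, by items (2) and (3) of Condition~\ref{cond}. So $A^{(t)}_{ab}\le\Lambda/2$, and adding \eqref{eq:warm} proves (a).

\paragraph{Proof of (b).}
By (a), Lemma~\ref{lem:lin} applies at time $t$. With \eqref{eq:sign} and \eqref{eq:warm}, it gives $s^{(t)}_{ab}=\chi_bA^{(t)}_{ab}+O(\Lambda^{-1/6})$.

\paragraph{Proof of (c).}
At each time $\tau<t$, \eqref{eq:uh} and (d) give $z_n\le h_*+o(1)$, and so $g_n\ge0.49e^{-h_*}$. By \eqref{eq:h} and \eqref{eq:attn}, the step increases $h_*$ by at least $\gamma e^{-h_*}/(3M)$. As $e^x\ge1+x$, it increases $e^{h_*}$ by at least $\gamma/(3M)$. Summing over $\tau<t$ proves (c).

\paragraph{Proof of (d).}
Let $b$ be a follower. We claim that $r_b\varphi^n_{ab}\le0.18\gamma/M^2$ at each time $\tau<t$. In the benign regime this is immediate from \eqref{eq:rates}. In the harmful regime, let $b'$ range over the weak noise tokens of sample $n$. They and the leader lie in no other sample, and $w_{a*}\ge w_{ab'}$. Hence \eqref{eq:sign} gives $A_{a*}\ge\sum_{b'}A_{ab'}$. By (b) and $e^x\ge1+x$,
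\[
\varphi^n_{ab}\le\frac{e^{0.02}}{e^{A_{a*}}+\sum_{b'}e^{-A_{ab'}}}\le\frac{e^{0.02}}{M-1}\le\frac{2.05}{M},
\]
and the claim again follows from \eqref{eq:rates}. Also $g_n\le0.51$, because $z_n\ge-\beta$. So \eqref{eq:h} gives $h^{(t)}_b\le\gamma t/(10M^2)$.

It remains to show that $h_b^{(t)}=O(1/\Lambda)$. Up to time $t_1$ we have $h_b=O(\beta)$. For $t_1\le\tau<t$, \eqref{eq:gap} gives $g_n\varphi^n_{ab}h_b\le|c^n_{ab}|$. By \eqref{eq:h}, \eqref{eq:w} and \eqref{eq:sign},
\begin{equation}\label{eq:balance}
2h_b^{(\tau)}\big(h_b^{(\tau+1)}-h_b^{(\tau)}\big)\le\frac{2r_b}{N_bM}\sum_{n,a}|c^n_{ab}|=\omega\sum_{a\in\cT}\frac{|\Delta^{(\tau)}_{ab}|}{\lambda\|a\|^2}.
\end{equation}
The steps of $h_b$ lie in $[0,2\gamma]$, so their squares sum to at most $2\gamma h_b^{(t)}$. Summing \eqref{eq:balance} and using (a), we get
\[
\big(h_b^{(t)}\big)^2\le O(\beta^2)+\omega\rho\Lambda+2\gamma h_b^{(t)} .
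\]
Since $\gamma\le\beta\le1/\Lambda$ and $\rho=O(\Lambda^{-3})$, this gives $h_b^{(t)}=O(1/\Lambda)$ and completes the induction. \qed

\subsection{Proof of Lemma \ref{lem:train}}

Fix $n$, a token $a\in\cT_n$ and a follower $b\in\cT_n$. Let $p$ be the value of $\varphi^n_{ab}$ at time $T$. Consider the $\Theta(1/\gamma)$ times $\tau$ with $1\le\gamma\tau\le2$, all of which lie in $[t_1,T)$. At these times $g_n=\Omega(1)$ by \eqref{eq:uh}, and $\bar u^n_a-u_b=\Omega(1)$ by \eqref{eq:gap}. Moreover $\varphi^n_{ab}=\Omega(p)$ by \eqref{eq:attn}, because $A_{a*}$ and $A_{ab}$ are nondecreasing in time. Thus $|c^n_{ab}|=\Omega(p)$. By Lemma~\ref{lem:inv}(a), \eqref{eq:sign} and \eqref{eq:w},
\[
\Lambda\ge\sum_{1\le\gamma\tau\le2}|\Delta^{(\tau)}_{a*}|\ge w_{a*}\sum_{1\le\gamma\tau\le2}|c^n_{ab}|=\Omega(\Lambda^3p).
\]
So $p=O(\Lambda^{-2})$. Lemma~\ref{lem:inv}(c) gives $h_*^{(T)}\ge\log(2/\epsilon)$, and $\log(2/\epsilon)\le\log d\le\Lambda$. Therefore
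\[
z_n^{(T)}\ge\big(1-O(\Lambda^{-2})\big)\log(2/\epsilon)-\beta\ge\log(1/\epsilon),
\]
and $\ell(z_n^{(T)})\le\exp(-z_n^{(T)})\le\epsilon$ for every $n$. \qed

\subsection{Proof of Lemma \ref{lem:test}}

A new noise token $\xi_j$ is independent of $\theta^{(T)}$ and orthogonal to $\mu_\pm$. By \eqref{eq:v}, \eqref{eq:uh} and Lemma~\ref{lem:conc}, $\langle\xi_j,v^{(T)}\rangle$ is a centered Gaussian with standard deviation at most
\[
\tilde\sigma_p\Big(\|v^{(0)}\|+\sum_{b\in\cT\setminus\{\mu_\pm\}}\frac{h_b^{(T)}}{\|b\|}\Big)=O\Big(d_h^{-1/4}+\frac{N}{\epsilon\sqrt d}\Big)=o(1).
\]
Attention weights lie in $[0,1]$, so
\[
\big|yf(X,\theta^{(T)})-\alpha h^{(T)}_{\mu_y}\big|\le\beta+\sum_{j=2}^M|\langle\xi_j,v^{(T)}\rangle| .
\]
The right side has expectation $o(1)$, and $\ell$ is $1$-Lipschitz. \qed

\section{Benign Overfitting}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
The first part is Lemma~\ref{lem:train}. For the second, we examine the logits of the query $\mu_y$ in a new sample. By Lemma~\ref{lem:inv}(a), Lemma~\ref{lem:lin} applies at all times up to $T$. Summing \eqref{eq:QK} and using the Cauchy--Schwarz inequality,
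\[
\|W_K^{(T)}-W_K^{(0)}\|\le\Lambda\sqrt\lambda\sum_{a,b\in\cT}\frac1{\lambda\|a\|\|b\|}\le\Lambda\sqrt\lambda\,|\cT|\rho\le N\sigma_h\sqrt{d_h}\le\sigma_h\sqrt d .
\]
So $\|W_K^{(T)}\|=O(\sigma_h\sqrt d)$. For a new noise token $\xi_j$, the logit $\mu_y^\top W_Q^{(T)}W_K^{(T)\top}\xi_j$ is then, given $y$, a centered Gaussian with standard deviation at most
\[
\tilde\sigma_p\,\|W_K^{(T)}\|\,\sqrt{2\lambda}\,\|\mu\|=O(\sigma_h^2R\sqrt{d_h})=o(1).
\]
With probability $1-o(1)$, these $M-1$ logits are all at most $0.01$. The remaining logit is $s^{(T)}_{\mu_y\mu_y}\ge-0.01$, by Lemma~\ref{lem:inv}(b). In that case the query $\mu_y$ gives weight at least $0.98/M$ to the signal, so $\alpha\ge1/(2M^2)$. Since $h^{(T)}_{\mu_y}\ge\log(1/\epsilon)$, we get $\ell(\alpha h^{(T)}_{\mu_y})\le\epsilon^{1/(2M^2)}$. In every case $\ell(\alpha h^{(T)}_{\mu_y})\le\log2$. Lemma~\ref{lem:test} now gives $L_D(\theta^{(T)})\le\epsilon^{1/(2M^2)}+o(1)=o(1)$.
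\end{proof}

\section{Harmful Overfitting}

\begin{proof}[Proof of Theorem~\ref{thm:harmful}]
The first part is Lemma~\ref{lem:train}. The signals are followers, so $0\le h^{(T)}_{\mu_\pm}\le\Lambda^{-1/2}$ by Lemma~\ref{lem:inv}(d). Lemma~\ref{lem:test} gives $L_D(\theta^{(T)})=\ell(0)+o(1)=\log2+o(1)$.
\end{proof}

\end{document}
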